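# Sharp Plant-Order Complexity of Model-Free Structured $\mathcal H_\infty$ Control

Claude

*Autonomous unpublished manuscript*

## Abstract

Model-free methods for structured $\mathcal H_\infty$ synthesis are intended for plants whose order $n_x$ is too large for accurate modeling. We determine how the number of samples must grow with $n_x$. We consider static output feedback with fixed numbers of inputs and outputs, where every state is disturbed and penalized. The learner has a noise-free forward simulator and an initial stabilizing gain of cost at most $\Gamma$. It must return a gain whose cost is within a factor $\alpha$ of the *global* optimum. Let $\alpha_k=1/\cos\frac{\pi}{2k+2}$. First, we show that $O(n_x^{1-1/k})$ samples suffice whenever $\alpha>\alpha_k$, under any structural constraint on the gain. Next, we show that $\Omega(n_x^{1-1/(k+1)})$ samples are necessary whenever $\alpha<\alpha_k$ and $\Gamma$ is a large enough constant, even for a scalar gain. For such $\Gamma$, the bounds match at every $\alpha>1$ other than the thresholds $\alpha_k$, and $\sqrt2$ is the threshold for learning with a sample size independent of the plant order. In contrast, estimating the cost of a single gain within any constant factor takes $\Omega(n_x)$ samples for large $\Gamma$. Our bounds concern samples, not running time.

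## 1 Introduction

Policy optimization now has a substantial complexity theory on linear control benchmarks, including the nonsmooth $\mathcal H_\infty$ problem [6, 7, 19, 20]. A case of particular practical interest is structured $\mathcal H_\infty$ synthesis [2], where the controller is fixed in form and has few parameters, while the plant may have a very high order. Guo, Keivan, Dullerud, Seiler and Hu [7] gave the first sample complexity result for this problem. They estimate the closed-loop $\mathcal H_\infty$ norm by power iteration and pass the estimates to a zeroth-order method. This finds a $(\delta,\epsilon)$-stationary point with a sample count of order $\delta^{-3}\epsilon^{-8}$, in which the plant order does not appear explicitly. They left the tightness of their bounds open.

Two issues separate this result from what a designer would like to know.

- The problem is nonconvex, so stationarity gives no comparison with the best structured controller.
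- Power iteration uses the adjoint system. The count in [7] charges one rollout per iteration and treats the initial angle of the iteration as a constant. For multi-input multi-output (MIMO) systems, however, the time-reversal construction of the adjoint takes one experiment per input–output pair [9, 14].

With a noise-free simulator, $O(n_x)$ samples identify a plant of order $n_x$ exactly. The basic question is therefore whether a provably good structured controller can be learned from *fewer* samples than the model, when every simulator step is counted. We answer this question for fixed input and output dimensions, given an initial gain of cost at most $\Gamma$. Put

$$\theta_k=\frac{\pi}{2k+2},\qquad \alpha_k=\frac1{\cos\theta_k},\qquad k=1,2,\dots$$

Our contributions are as follows.

1. *Global synthesis from sublinearly many samples.* For $\alpha>\alpha_k$, we find a stabilizing gain within a factor $\alpha$ of the global optimum from $O(n_x^{1-1/k})$ samples (Theorem 4.1). For $\alpha>\sqrt2$, the sample size does not depend on $n_x$. The last step of the method is an offline nonconvex minimization, for which we claim no running-time bound.

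2. *Matching lower bounds.* For $\alpha<\alpha_k$ and large enough $\Gamma$, every adaptive randomized algorithm needs $\Omega(n_x^{1-1/(k+1)})$ samples (Theorem 4.2). Both the exponents and the thresholds are therefore exact.

3. *Consequences for derivative-free methods.* For large enough $\Gamma$, the same lower bound holds for finding $(\delta,\epsilon)$-stationary points with $\delta\le1/4$ (Theorem 4.3), and one constant-factor evaluation of the cost takes $\Omega(n_x)$ samples (Proposition 4.4). In the worst case, approximately minimizing the $\mathcal H_\infty$ norm thus takes fewer samples than evaluating it once.

**More discussions on related work.** Watanabe, Liao and Zheng [20] proved weak convexity of the $\mathcal H_\infty$ cost on convex subsets of sublevel sets and obtained subgradient rates. Global guarantees are known for state feedback [6, 19] and, under nondegeneracy conditions, for full-order dynamic feedback [16]. These rest on convex liftings that general structured problems lack, and they count cost or subgradient evaluations. Tu, Boczar and Recht [18] proved lower bounds for $\mathcal H_\infty$ norm estimation that arise from measurement noise. Our lower bounds hold without noise.

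The cost of working without an adjoint has been studied for low-rank recovery and related tasks [3, 8], and for structured matrix approximation [1]. It is known that spectral moments can be estimated from sublinear data [10, 12], while the operator norm cannot [13]. The closest work in technique is by Kong and Valiant [11]. They estimate the best achievable error of $d$-dimensional linear regression to accuracy $\epsilon$ from about $d^{1-\sqrt\epsilon}$ samples, too few to learn a predictor. Our moment estimator is a split-sample version of their idea. The conclusion here is reversed, since the decision can be learned and its value cannot.

We also use the link between moments and the Lanczos process [5], the IMS localization method [4, 15], and a standard reduction of adaptive queries by rotation invariance [17]. The new ingredients are a sharp reduction of structured $\mathcal H_\infty$ synthesis to $k$ moments, a perturbation analysis that is uniform over all gains, and plants that attain the resulting thresholds.

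## 2 Preliminaries and Problem Formulation

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, $e_i$ for coordinate vectors, and $\operatorname{sym}(X)=(X+X^{\mathsf T})/2$. A Haar matrix is a uniformly distributed orthogonal matrix. Asymptotic notation refers to $n_x\to\infty$ with all other parameters fixed.

### 2.2 Static output feedback $\mathcal H_\infty$ control

We use the formulation of [7]. The plant is

$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad y_t=Cx_t,\qquad x_0=0, \tag{1}$$

with $x_t,w_t\in\mathbb R^{n_x}$, $u_t\in\mathbb R^{n_u}$ and $y_t\in\mathbb R^{n_y}$. The performance output is $z_t=(Q^{1/2}x_t,R^{1/2}u_t)$. For the policy $u_t=-Ky_t$, put $A_K=A-BKC$ and $Q_K=Q+C^{\mathsf T}K^{\mathsf T}RKC$. If $A_K$ is Schur stable, the cost is the $\ell_2$ gain from $w$ to $z$:

$$J(K)=\max_{|\lambda|=1}\big\|Q_K^{1/2}(\lambda I-A_K)^{-1}\big\|. \tag{2}$$

Otherwise $J(K)=\infty$. Structural constraints are given by an arbitrary set $\mathcal C\subseteq\mathbb R^{n_u\times n_y}$, and $J^*=\inf_{K\in\mathcal C}J(K)$.

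**Assumption 2.1.** We have $Q\succeq I$ and $R\succ0$. A gain $K^0\in\mathcal C$ and a number $\Gamma\ge J(K^0)$ are given.

Any positive definite $Q$ satisfies $Q\succeq I$ after the cost is rescaled. We need no bounds on $A$, $B$ or $C$.

A gain $K$ is *$(\delta,\epsilon)$-stationary* if the convex hull of the Clarke subgradients of $J$ over the closed $\delta$-ball around $K$ has an element of norm at most $\epsilon$. Both are measured in the Frobenius norm.

### 2.3 Finite-horizon lifting

Fix a horizon $N$ and apply $u_t=-K^0y_t+v_t$ with $v_0=0$. Let $\mathbf w$ stack $w_0,\dots,w_{N-1}$, and let $\mathbf v,\mathbf y,\mathbf z$ stack the other signals at times $1,\dots,N$. Then

$$\mathbf z=T_{zw}\mathbf w+T_{zv}\mathbf v,\qquad \mathbf y=T_{yw}\mathbf w+T_{yv}\mathbf v .$$

The four matrices are block lower triangular and block Toeplitz, and $T_{yv}$ has zero diagonal blocks. The gain $K$ corresponds to $\mathbf v=D_K\mathbf y$ with $D_K=I_N\otimes(K^0-K)$. Its closed-loop map $\mathbf w\mapsto\mathbf z$ has the usual Youla form

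$$T_K=T_{zw}+T_{zv}\Theta_KT_{yw},\qquad \Theta_K=(I-D_KT_{yv})^{-1}D_K . \tag{3}$$

This matrix is defined for every $K$, and $1\le\|T_K\|\le J(K)$.

Let the columns of $U$ be an orthonormal basis of the range of $T_{zv}$. By (3), the matrix $(I-UU^{\mathsf T})T_K$ does not depend on $K$. Its norm $\phi$ is a floor that no controller can beat:

$$\phi:=\|(I-UU^{\mathsf T})T_{zw}\|\le\|T_K\|\quad\text{for all }K,\qquad\text{and hence}\quad\phi\le J^*. \tag{4}$$

### 2.4 Problem formulation: the forward simulator

The learner knows the dimensions and $Q,R,\mathcal C,K^0,\Gamma$, but not $A,B,C$. One *sample* is one step of (1): the learner chooses $(u_t,w_t)$ and observes $(x_{t+1},y_{t+1})$ exactly. Since $Q$ is known and invertible, observing the state is the same as observing the performance output. The learner may be adaptive and randomized, and may reset the state to zero for free.

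**Definition 2.2.** Fix $n_u,n_y$ and $\Gamma$. The minimax sample complexity $S^*(n_x,\alpha)$ is the least $S$ for which some algorithm has the following property. On every instance satisfying Assumption 2.1, it uses at most $S$ samples and, with probability at least $2/3$, returns $\hat K\in\mathcal C$ with $J(\hat K)\le\alpha J^*$.

## 3 Main Results

### 3.1 The minimax sample complexity

**Theorem 3.1.** *Fix $n_u,n_y\ge1$.*

*(1) If $\alpha>\sqrt2$, then $S^*(n_x,\alpha)=O(1)$ for every fixed $\Gamma$.*

*(2) If $k\ge2$ and $\alpha_k<\alpha<\alpha_{k-1}$, then there is $\Gamma_0(\alpha)$ such that, for every fixed $\Gamma\ge\Gamma_0(\alpha)$,*

$$S^*(n_x,\alpha)=\Theta\big(n_x^{1-1/k}\big).$$

The upper bounds follow from Theorem 4.1 with $\eta$ small. The lower bound is Theorem 4.2 applied with $k-1$ in place of $k$.

Table 1: The first regimes of Theorem 3.1, with rounded thresholds.

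| Ratio $\alpha$ | $(1.414,\infty)$ | $(1.155,1.414)$ | $(1.082,1.155)$ | $(1.051,1.082)$ |
|---|---|---|---|---|
| Samples | $O(1)$ | $\Theta(n_x^{1/2})$ | $\Theta(n_x^{2/3})$ | $\Theta(n_x^{3/4})$ |

In closed form, $k=\lfloor\pi/(2\arccos(1/\alpha))\rfloor$. For $\alpha=1+\varepsilon$, the exponent is $1-(2\sqrt2/\pi+o(1))\sqrt\varepsilon$ as $\varepsilon\to0$.

The rest of this section explains where the thresholds come from. All proofs are in the supplementary material.

### 3.2 Optimization landscape

A bound on the finite-horizon gain certifies stability and controls the true cost. Truncation bounds for a gain already known to be stabilizing appear in [7]. We need a version that applies to every gain.

**Lemma 3.2.** *Suppose $Q\succeq I$. If $\|T_K\|^2<N$, then $K$ is stabilizing and*

$$J(K)\le\frac{\|T_K\|}{\sqrt{1-\|T_K\|^2/N}}.$$

Next, let $T$ be any real matrix, and let $U$ have orthonormal columns in the output space of $T$. Define

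$$H=\begin{bmatrix}0&T\\T^{\mathsf T}&0\end{bmatrix},\qquad \bar U=\begin{bmatrix}U\\0\end{bmatrix},\qquad \mathcal V_j=\sum_{i=0}^j\operatorname{range}(H^i\bar U),$$

$$\ell_k(T,U)=\max_{\psi\in\mathcal V_k,\ \|\psi\|=1}\psi^{\mathsf T}H\psi,\qquad \phi(T,U)=\|(I-UU^{\mathsf T})T\|.$$

Thus $\ell_k$ is the estimate of $\|T\|$ after $k$ block Lanczos steps started from $U$. For example, $\ell_1=\|U^{\mathsf T}T\|$. This estimate can be arbitrarily poor, but only if the floor is close to $\|T\|$.

**Lemma 3.3.** *For all $T$, $U$ and $k\ge1$,*

$$\cos\theta_k\,\|T\|\le\max\{\ell_k(T,U),\ \phi(T,U)\}\le\|T\|.$$

### 3.3 Warm-up: synthesis from exact moments

Apply Lemma 3.3 to $T_K$. The floor $\phi$ is the same for all $K$, so a minimizer of $\ell_k(T_K,U)$ also minimizes $\max\{\ell_k(T_K,U),\phi\}$. It therefore minimizes $\|T_K\|$ within the factor $\alpha_k$. *The floor never has to be estimated.*

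Moreover, $\ell_k$ is determined by the small matrices

$$\mu_j=U^{\mathsf T}(TT^{\mathsf T})^jU=\bar U^{\mathsf T}H^{2j}\bar U,\qquad 0\le j\le k .$$

To see this, define polynomials by $p_0=1$, $p_1(x)=4x$ and $p_{j+1}=4xp_j-p_{j-1}$. For $\gamma>0$, form the block matrix

$$\Psi(\gamma)=\Big[\bar U^{\mathsf T}p_i(H/\gamma)\,(I-H/\gamma)\,p_j(H/\gamma)\,\bar U\Big]_{i,j=0}^k . \tag{5}$$

Then $\ell_k\le\gamma$ if and only if $\Psi(\gamma)\succeq0$. The polynomials in (5) have degree at most $2k+1$, and $\bar U^{\mathsf T}H^i\bar U=0$ for odd $i$. Hence $\Psi(\gamma)$ is a fixed linear function of $(\mu_j/\gamma^{2j})_{j=0}^k$.

The Krylov basis in (5) may be nearly dependent, so $\ell_k$ itself can be very sensitive to errors in the moments. The conclusion of Lemma 3.3 is nevertheless stable.

**Lemma 3.4.** *Let $\gamma,\kappa>0$.*

*(i) If $\gamma\ge\|T\|$, then $\Psi(\gamma)\succeq0$.*

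*(ii) If $\Psi(\gamma)\succeq-\frac{\kappa^2}{2}I$, then $(\cos\theta_k-\kappa)\|T\|\le\max\{\gamma,\phi(T,U)\}$.*

## 4 Sample Complexity for the Model-Free Case

### 4.1 Upper bound

Algorithm 1 estimates the moments of every $T_K$ from one data set. All rollouts have length $N$.

---

**Algorithm 1: Structured $\mathcal H_\infty$ synthesis from $k$ moments**

**Require:** $K^0$, $\mathcal C$, depth $k$, tolerance $\eta$, horizon $N$, batch size $m$, odd integer $L$.

1. For $i=1,\dots,n_u$, run a rollout with $\mathbf w=0$, $v_1=e_i$ and all other $v_t=0$. Assemble $T_{zv}$, $T_{yv}$ and $U$.

2. **For** $l=1,\dots,L$:
   - Run $k$ independent batches of $m$ rollouts with $\mathbf v=0$ and $\mathbf w\sim\mathcal N(0,I)$. Record $(\mathbf z,\mathbf y)$ for each rollout.
   - For any $K$, let $\hat\Sigma_i(K)$ be the average of $\mathbf z_K\mathbf z_K^{\mathsf T}$ over batch $i$, where $\mathbf z_K=\mathbf z+T_{zv}\Theta_K\mathbf y$.
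   - Put $\hat\mu_0=I$ and $\hat\mu_j(K)=\operatorname{sym}\big(U^{\mathsf T}\hat\Sigma_1(K)\cdots\hat\Sigma_j(K)U\big)$. Let $\hat\Psi(K,\gamma)$ be (5) with $\hat\mu_j(K)$ in place of $\mu_j$.
   - Define $\hat J_l(K)=\sup\{\gamma>0:\lambda_{\min}(\hat\Psi(K,\gamma))<-\eta^2/16\}$, with $\sup\emptyset=0$.

3. Let $\hat J(K)$ be the median of $\hat J_1(K),\dots,\hat J_L(K)$.

**Output:** any $\hat K\in\mathcal C$ with $\hat J(\hat K)\le\inf_{\mathcal C}\hat J+\eta$.

---

To make the output measurable, one may replace $\mathcal C$ by a countable dense subset. This does not change $J^*$.

**Theorem 4.1.** *Suppose Assumption 2.1 holds. Let $k\ge1$, $0<\eta\le1/10$ and $0<\beta\le1/3$. Choose*

$$N=\Big\lceil\frac{4\Gamma^2}{\eta}\Big\rceil,\qquad \zeta=\frac{\eta^2}{48\cdot400^k},\qquad X=\frac{8k^3N^2(n_u+n_y)^2}{\zeta^2},$$

$$m=\Big\lceil\max\big\{2^{k-1}X,\ X^{1/k}(4Nn_x)^{1-1/k}\big\}\Big\rceil,$$

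*and let $L$ be the least odd integer with $L\ge8\log(1/\beta)$. Algorithm 1 uses $N(n_u+Lkm)$ samples. With probability at least $1-\beta$, both of the following hold.*

*(1) For all $K\in\mathbb R^{n_u\times n_y}$ simultaneously,*

$$(\cos\theta_k-\eta)\|T_K\|\le\max\{\hat J(K),\phi\}\le\|T_K\|. \tag{6}$$

*(2) The output $\hat K$ is stabilizing, and $J(\hat K)\le(1+4\eta)\,\alpha_k\,J^*$.*

We comment on three aspects of this result.

**Sample Complexity:** For fixed $k$, the number of samples is at most

$$\operatorname{poly}(\Gamma,n_u,n_y,1/\eta)\cdot\log(1/\beta)\cdot n_x^{1-1/k}.$$

The numerical constants are not optimized.

**Feasibility:** Every experiment runs under $K^0$, and other gains are evaluated by replaying the data. The comparison is with the best gain in all of $\mathcal C$, even if it lies in another component of the stabilizing set. The algorithm never reads the random disturbances.

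**Computation:** Minimizing $\hat J$ takes no further samples, but it is a nonconvex problem in $n_un_y$ variables. The theorem does not bound the time needed to solve it.

### 4.2 Lower bounds

No algorithm improves on the ratio $\alpha_k$ until it has enough samples for the next moment.

**Theorem 4.2.** *Let $k\ge1$ and $1\le\alpha<\alpha_k$. There are $\Gamma_0,c>0$, depending only on $k$ and $\alpha$, such that for all $\Gamma\ge\Gamma_0$, all fixed $n_u,n_y\ge1$ and all sufficiently large $n_x$,*

$$S^*(n_x,\alpha)\ge c\,n_x^{1-1/(k+1)}.$$

*This holds even if $Q=I$, $R=I$, $K^0=0$, $\mathcal C=\mathbb R^{n_u\times n_y}$, and the learner knows $B$ and $C$.*

The hard plants contain a cycle of $2k+2$ couplings with a hidden overall sign. The controller sets the sign of one coupling. The norm of the cycle is $2\cos\theta_k$ for the right choice and $2$ for the wrong one. Random rotations hide the sign from forward queries, and a first-order loop ensures that no intermediate gain does well for both signs.

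Asking only for stationarity does not remove the dependence on the plant order.

**Theorem 4.3.** *Let $n_u=n_y=1$, $\mathcal C=\mathbb R$, $k\ge1$, $0<\delta\le1/4$ and $\epsilon>0$. There is $\Gamma$, depending only on $k$ and $\epsilon$, with the following property. Any algorithm that returns a $(\delta,\epsilon)$-stationary gain with probability at least $2/3$ on all instances satisfying Assumption 2.1 needs $\Omega(n_x^{1-1/(k+1)})$ samples. This holds even for instances where every gain is stabilizing and $J$ is convex, with a Lipschitz constant independent of $n_x$.*

Theorem 4.3 is consistent with [7], whose count includes adjoint products at the price of one rollout. It shows that no forward-only implementation, of that method or any other, can have an order-free worst-case count.

Finally, we record the cost of the zeroth-order oracle itself. The following result adapts known operator-norm lower bounds [13, 17] to our setting.

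**Proposition 4.4.** *Fix $n_u,n_y$ and $\alpha\ge1$. If $\Gamma$ is large enough in terms of $\alpha$, then returning a number in $[J(K^0)/\alpha,\ \alpha J(K^0)]$ with probability at least $2/3$ requires $\Omega(n_x)$ samples in the worst case. The same holds with $J^*$ in place of $J(K^0)$.*

## 5 Conclusion and Future Work

We have determined how the sample complexity of structured $\mathcal H_\infty$ synthesis depends on the plant order. The result applies to a noise-free forward simulator, fixed input and output dimensions, and a large enough bound on the initial cost. The exponent is a step function of the approximation ratio, with jumps at $1/\cos\frac{\pi}{2k+2}$, and it is always below the exponent for evaluating the cost once.

Several questions remain open. We do not determine the rate exactly at $\alpha=\alpha_k$, the thresholds for a fixed small $\Gamma$, or the optimal dependence on $\Gamma$, $n_u$ and $n_y$. It would also be useful to treat noisy measurements, and to identify structures for which the offline minimization is tractable.

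---

# Supplementary Material

## A The Hard Instances

### A.1 Construction

Fix $k\ge1$, a block size $\nu\ge10$, and parameters

$$0<\xi\le\tfrac12,\qquad 0\le\rho\le1-\xi^2,\qquad\Lambda\ge1.$$

Draw the following independently: a uniform sign $\sigma$, Haar matrices $O_0,\dots,O_k,W_0,\dots,W_k$ of size $\nu$, and $g\sim\mathcal N(0,I_\nu/\nu)$. Put

$$\Phi_0=I,\qquad\Phi_{j+1}=W_j\Phi_j,\qquad b=\sigma\Phi_{k+1}e_1+\xi g .$$

By Chebyshev's inequality, $\Pr(\|g\|>2)\le2/(9\nu)\le1/45$.

The state consists of blocks $s_0,\dots,s_k,h_1,\dots,h_k\in\mathbb R^\nu$ and scalars $a,a',r,f$. Omitting the additive disturbance on each state, the dynamics are

$$\begin{aligned}
s_j^+&=0&&(0\le j\le k),\\
h_j^+&=\Lambda^2\,(W_{j-1}O_{j-1}s_{j-1}+O_js_j)&&(1\le j\le k),\\
a^+&=\Lambda\,e_1^{\mathsf T}O_0s_0,\\
a'^{+}&=\Lambda\,b^{\mathsf T}W_kO_ks_k,\\
r^+&=\rho u,\\
f^+&=\Lambda\,(a+a'+2u+2r),
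\end{aligned} \tag{A.1}$$

and the measurement is $y=a'+r$. We take $Q=I$, $R=1$ and $K^0=0$. The matrices $B$ and $C$ are not random. The closed-loop eigenvalues are $0$ and $-\rho K$, so $K$ is stabilizing exactly when $|\rho K|<1$.

### A.2 The cost of the hard instances

Define

$$q_K(\lambda)=1-\frac{2K(\lambda+\rho)}{\lambda+\rho K},\qquad K_\sigma=\frac{1+\sigma}{2}.$$

Let $F(q)$ be the $(k+1)\times(k+1)$ matrix

$$F(q):(t_0,\dots,t_k)\mapsto(t_0+qt_k,\ t_0+t_1,\ \dots,\ t_{k-1}+t_k).$$

Then $F(\pm1)-I$ is a signed cyclic shift. It is orthogonal, and its eigenvalues are the $(k+1)$-th roots of $\pm1$. Hence

$$\|F(1)\|=2,\qquad\|F(-1)\|=2\cos\theta_k,\qquad\|F(q)\|\ge2-|q-1|. \tag{A.2}$$

**Lemma A.1.** *There is an absolute constant $c_0\ge1$ such that the following hold whenever $\Lambda\ge c_0\xi^{-3}$ and $\|g\|\le2$.*

*(i) For every stabilizing $K$ and $\lambda\in\{1,-1\}$,*

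$$J(K)\ge\Lambda^2\big(\|F(\sigma q_K(\lambda))\|-2\xi|q_K(\lambda)|\big).$$

*(ii) $J(0)\le4\Lambda^2$ and $J(K_\sigma)\le\Lambda^2(2\cos\theta_k+3\xi)$.*

*Proof.* Work at a frequency $\lambda$ with $|\lambda|=1$, and let $w_r$ be the disturbance on $r$. From $u=-K(a'+r)$ and $\lambda r=\rho u+w_r$, we get

$$u=-\frac{K(\lambda a'+w_r)}{\lambda+\rho K}. \tag{A.3}$$

Suppose only the blocks $s_j$ are disturbed. Then $u+r=(1+\rho/\lambda)u$, so $\lambda f=\Lambda(a+qa')$ with $q=q_K(\lambda)$. Make the orthogonal change of variables $O_js_j=\Phi_jt_j$. This gives

$$\lambda\,\Phi_j^{\mathsf T}h_j=\Lambda^2(t_{j-1}+t_j),\qquad
\lambda^2f=\Lambda^2\big(e_1^{\mathsf T}(t_0+\sigma qt_k)+\xi q\,g^{\mathsf T}\Phi_{k+1}t_k\big).$$

Call the transfer matrix from the disturbances on $s_0,\dots,s_k$ to $(h_1,\dots,h_k,f)$ the *main block*. Without the term in $g$, and up to unitary factors, it is $\Lambda^2$ times a direct sum. The first coordinates of the $t_j$ give $F(\sigma q)$. Each of the other $\nu-1$ coordinates gives $F(\sigma q)$ with its first row removed. Therefore the norm of the main block differs from $\Lambda^2\|F(\sigma q)\|$ by at most $2\xi|q|\Lambda^2$. The main block is a submatrix of the map from $w$ to $z$, which proves (i).

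For (ii), let $K\in\{0,1\}$. Then $|\lambda+\rho K|\ge\xi^2$, and $\|b\|\le2$. Outside the main block, the transfer matrix has three parts:

- The maps from each $s_j$ or $h_j$ disturbance to its own state form a block of norm $1$.
- The rows for $a,a',u,r$ have norm at most a constant times $\Lambda/\xi^2$, by (A.1) and (A.3).
- The entries from the four scalar disturbances to $f$ obey the same bound.

These parts have total norm at most $c_0\Lambda/\xi^2\le\xi\Lambda^2$ for an absolute constant $c_0$. Finally, $q_0\equiv1$ and $q_1\equiv-1$, so $\sigma q_{K_\sigma}\equiv-1$. Now (A.2) gives (ii). $\square$

### A.3 The sign is hidden

**Lemma A.2.** *If an algorithm uses at most $S$ samples of (A.1) and guesses $\sigma$ with probability at least $0.65$, then $S\ge\frac{\xi}{20}\,\nu^{1-1/(k+1)}$.*

*Proof.* We may assume $S\le\nu$.

*Step 1: removing adaptivity.* Let $E_0,\dots,E_k$ be uniformly distributed $\nu\times S$ matrices with orthonormal columns, independent of each other and of everything else. We claim that the interaction can be simulated from

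$$\mathcal D=\big(b,\ (E_j,W_jE_j)_{j=0}^k\big).$$

A sample requires one product $Ax$. This product is determined by $x$, $b$, and the vectors $O_js_j$ and $W_jO_js_j$.

For each $j$, apply Gram–Schmidt to the successive values of $s_j$. Each sample produces at most one new unit vector. Condition on $\sigma$, $g$, the $W_i$, the algorithm's random seed, and the images under the $O_i$ of all earlier unit vectors. By Haar invariance, the image of the new vector under $O_j$ is uniform on the unit sphere orthogonal to the earlier images under $O_j$. The next unused column of $E_j$ has the same law given the earlier columns.

We may therefore use that column as the image, without changing the joint law of $\sigma$ and the transcript. The vector $W_jO_js_j$ is then a known combination of the columns of $W_jE_j$. This proves the claim.

It follows that the total variation distance $\Delta$ between the laws of $\mathcal D$ under $\sigma=1$ and $\sigma=-1$ is at least $0.3$.

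*Step 2: a contracting coupling.* Let $P_j=E_jE_j^{\mathsf T}$, $\psi_0=e_1$ and $\psi_0'=-e_1$. Given the unit vectors $\psi_j,\psi'_j$ and the matrix $E_j$, choose an orthogonal $R_j$ that fixes the range of $E_j$ pointwise and maps $(I-P_j)\psi_j'$ to a nonnegative multiple of $(I-P_j)\psi_j$. Take $R_j=I$ if either vector is zero. Put

$$W_j'=W_jR_j,\qquad\psi_{j+1}=W_j\psi_j,\qquad\psi'_{j+1}=W_j'\psi_j'.$$

Given $E_j$ and all earlier steps, $W_j'$ is Haar. Also $W_j'E_j=W_jE_j$. So the two laws of $\mathcal D$ are realized with the same matrices $(E_j,W_jE_j)$, and with $b=\psi_{k+1}+\xi g$ and $b=\psi'_{k+1}+\xi g$ respectively. By construction,

$$\|\psi_{j+1}-\psi'_{j+1}\|^2=\|P_j(\psi_j-\psi_j')\|^2+\Big(\sqrt{1-\|P_j\psi_j\|^2}-\sqrt{1-\|P_j\psi_j'\|^2}\Big)^2 .$$

Condition on the earlier steps. The projector $P_j$ is independent of them, and $\mathbb EP_j=(S/\nu)I$.

The function $\sqrt{1-t^2}$ is $1$-Lipschitz on $[0,1/\sqrt2]$. So the second term is at most the first when both $\|P_j\psi_j\|^2$ and $\|P_j\psi'_j\|^2$ are at most $1/2$. By Markov's inequality, this condition fails with probability at most $4S/\nu$. In all cases, the second term is at most $\|\psi_j-\psi_j'\|^2$ by the reverse triangle inequality.

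Each step therefore multiplies the expected squared distance by at most $2S/\nu+4S/\nu$, and

$$\mathbb E\|\psi_{k+1}-\psi'_{k+1}\|^2\le4\,(6S/\nu)^{k+1}.$$

*Step 3: conclusion.* By Pinsker's inequality, the laws $\mathcal N(\psi,\xi^2I/\nu)$ and $\mathcal N(\psi',\xi^2I/\nu)$ are within total variation distance $\sqrt\nu\,\|\psi-\psi'\|/(2\xi)$. Averaging over the coupling gives

$$0.3\le\Delta\le\frac{\sqrt\nu}{\xi}\Big(\frac{6S}{\nu}\Big)^{(k+1)/2}.$$

Thus $S\ge\frac16(0.3\xi)^{2/(k+1)}\nu^{1-1/(k+1)}$. Since $2/(k+1)\le1$, the lemma follows. $\square$

## B Detailed Proofs

### B.1 Proof of Lemma 3.2

Let $|\lambda|\ge1$ and $x\in\mathbb C^{n_x}$, and put $w=(\lambda I-A_K)x$. The disturbance $w_0=x$, $w_t=\lambda^{t-1}w$ for $t\ge1$, produces $x_t=\lambda^{t-1}x$ for $t\ge1$. A real matrix has the same norm on complex vectors. So, with $\Sigma=\sum_{t=0}^{N-1}|\lambda|^{2t}\ge N$,

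$$\Sigma\,x^*Q_Kx\le\|T_K\|^2\big(\|x\|^2+\Sigma\|w\|^2\big).$$

Since $\|x\|^2\le x^*Q_Kx$, we obtain

$$\big(1-\|T_K\|^2/N\big)\,x^*Q_Kx\le\|T_K\|^2\,\|(\lambda I-A_K)x\|^2 .$$

The left side is positive for $x\ne0$, so $A_K$ has no eigenvalue with $|\lambda|\ge1$. Taking $|\lambda|=1$ and using (2) gives the bound on $J(K)$. $\square$

### B.2 Proof of Lemma 3.3

The upper bound holds because $\|H\|=\|T\|$. For the lower bound, write $\theta=\theta_k$ and decompose the space orthogonally into

$$\mathcal E_0=\mathcal V_0,\qquad\mathcal E_j=\mathcal V_j\cap\mathcal V_{j-1}^\perp\quad(1\le j\le k),\qquad\mathcal E_{k+1}=\mathcal V_k^\perp .$$

Since $H$ is symmetric and $H\mathcal V_j\subseteq\mathcal V_{j+1}$, it is block tridiagonal in this decomposition.

Let $Z=\operatorname{diag}(I,-I)$, partitioned like $H$. Then $ZHZ=-H$ and $Z\bar U=\bar U$. Hence $Z$ preserves each $\mathcal V_j$ and, being orthogonal, each $\mathcal E_j$.

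Let $\psi=\sum_{j=0}^{k+1}\psi_j$, with $\psi_j\in\mathcal E_j$, be a unit eigenvector of $H$ for the eigenvalue $\|T\|$. Then

$$\|T\|=\omega_{\rm off}+\omega_{\rm diag},\qquad \omega_{\rm off}=2\sum_{j=0}^k\psi_j^{\mathsf T}H\psi_{j+1},\qquad \omega_{\rm diag}=\sum_{j=0}^{k+1}\psi_j^{\mathsf T}H\psi_j .$$

The unit vector $\sum_j(-1)^jZ\psi_j$ has Rayleigh quotient $\omega_{\rm off}-\omega_{\rm diag}$. This is at most $\|T\|$, so $\omega_{\rm diag}\ge0$.

Now define

$$\psi_{\rm c}=\sum_j\cos(j\theta)\,\psi_j,\qquad\psi_{\rm s}=\sum_j\sin(j\theta)\,\psi_j .$$

Then $\|\psi_{\rm c}\|^2+\|\psi_{\rm s}\|^2=1$, and

$$\psi_{\rm c}^{\mathsf T}H\psi_{\rm c}+\psi_{\rm s}^{\mathsf T}H\psi_{\rm s}=\sum_{i,j}\cos((i-j)\theta)\,\psi_i^{\mathsf T}H\psi_j=\omega_{\rm off}\cos\theta+\omega_{\rm diag}\ge\|T\|\cos\theta. \tag{B.1}$$

Since $\cos((k+1)\theta)=0$, we have $\psi_{\rm c}\in\mathcal V_k$. Thus $\psi_{\rm c}^{\mathsf T}H\psi_{\rm c}\le\ell_k(T,U)\|\psi_{\rm c}\|^2$.

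Since $\sin0=0$, we can write $\psi_{\rm s}=(x,x')$ with $U^{\mathsf T}x=0$. Thus

$$\psi_{\rm s}^{\mathsf T}H\psi_{\rm s}=2x^{\mathsf T}(I-UU^{\mathsf T})Tx'\le\phi(T,U)\|\psi_{\rm s}\|^2.$$

Substituting both bounds into (B.1) proves the lemma. $\square$

### B.3 Proof of Lemma 3.4

Part (i) holds because $I-H/\gamma\succeq0$.

For (ii), rescale so that $\gamma=1$. We may assume $\|T\|\ge1$, since otherwise there is nothing to prove. We attach an auxiliary matrix that absorbs the negative part of $\Psi$.

Let $\mathsf A$ be the adjacency matrix of the path on $\{0,\dots,k\}$. Put $H^\circ=\frac14\mathsf A\otimes I$ and $\bar U^\circ=e_0\otimes I$, where $I$ has the size of $U^{\mathsf T}U$. Then $\|H^\circ\|\le1/2$, and the recurrence for $p_j$ gives

$$p_j(H^\circ)\bar U^\circ=e_j\otimes I,\qquad0\le j\le k.$$

Listing the even vertices first shows that $(H^\circ,\bar U^\circ)$ arises from a pair $(T^\circ,U^\circ)$ as in Section 3.2, with $\|T^\circ\|\le1/2$. Define

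$$T'=\begin{bmatrix}T&0\\0&T^\circ\end{bmatrix},\qquad U'=\frac1{\sqrt{1+\kappa^2}}\begin{bmatrix}U\\ \kappa U^\circ\end{bmatrix},$$

and let $H',\bar U'$ be the associated matrices. Note that $\|T'\|=\|T\|$.

Every vector in the $k$-th Krylov space of this pair has the form $\psi=\sum_{j=0}^kp_j(H')\bar U'c_j$. With $c=(c_0,\dots,c_k)$,

$$(1+\kappa^2)\,\psi^{\mathsf T}(I-H')\psi=c^{\mathsf T}\Psi(1)c+\kappa^2c^{\mathsf T}(I-H^\circ)c\ge0 .$$

Hence $\ell_k(T',U')\le1$.

All principal angles between the ranges of $U'$ and $\left[\begin{smallmatrix}U\\0\end{smallmatrix}\right]$ equal $\arctan\kappa$. The two orthogonal projectors therefore differ by at most $\kappa$ in norm, which gives

$$\phi(T',U')\le\max\{\phi(T,U),\tfrac12\}+\kappa\|T\|.$$

Lemma 3.3 for $(T',U')$ now yields $\cos\theta_k\|T\|\le\max\{1,\phi(T,U)\}+\kappa\|T\|$. $\square$

### B.4 Proof of Theorem 4.1

We begin with two lemmas on moment estimation. The first is a split-sample form of the variance bounds in [10, 11].

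**Lemma B.1.** *Let $G_1,\dots,G_j$ be independent, each the average of $m$ independent matrices $ww^{\mathsf T}$ with $w\sim\mathcal N(0,I_D)$. Let $\|M\|\le1$, and let $a,b$ be unit vectors. Then*

$$\mathbb E\big(a^{\mathsf T}G_jMG_{j-1}\cdots MG_1b-a^{\mathsf T}M^{j-1}b\big)^2\le\frac{2j}{m}\Big(1+\frac{D+1}{m}\Big)^{j-1}.$$

*Proof.* For fixed vectors $x,x'$, the Gaussian fourth-moment formula gives

$$\mathbb E\|G_ix\|^2=\Big(1+\frac{D+1}{m}\Big)\|x\|^2,\qquad\mathbb E\big(x'^{\mathsf T}(G_i-I)x\big)^2\le\frac2m\|x\|^2\|x'\|^2 .$$

Put $x_1=b$ and $x_{i+1}=MG_ix_i$. Then $\mathbb E\|x_i\|^2\le(1+(D+1)/m)^{i-1}$. The error telescopes to

$$\sum_{i=1}^ja^{\mathsf T}M^{j-i}(G_i-I)x_i.$$

Since $x_i$ depends only on $G_1,\dots,G_{i-1}$, the summands are martingale differences. The $i$-th has second moment at most $\frac2m\mathbb E\|x_i\|^2$. Summing proves the claim. $\square$

Let $\mu_j(K)$ and $\Psi(K,\gamma)$ denote the quantities of Section 3.3 for the pair $(T_K,U)$.

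**Lemma B.2.** *In each pass of Step 2 of Algorithm 1, with probability at least $3/4$,*

$$\|\hat\mu_j(K)-\mu_j(K)\|\le4^j\zeta\,\|T_K\|^{2j}\qquad\text{for all }K\text{ and all }j\le k. \tag{B.2}$$

*Proof.* Let $D=Nn_x$ and $d=N(n_u+n_y)$. Let $G_i$ be the average of $\mathbf w\mathbf w^{\mathsf T}$ over batch $i$. By (3), $\mathbf z_K=T_K\mathbf w$, so $\hat\Sigma_i(K)=T_KG_iT_K^{\mathsf T}$. Put

$$M=T_{zw}^{\mathsf T}(I-UU^{\mathsf T})T_{zw},\qquad Y=T_K^{\mathsf T}U.$$

Then $T_K^{\mathsf T}T_K=M+YY^{\mathsf T}$ and $\|M\|=\phi^2$. The matrix $M$ does not depend on $K$. By (3), for every $K$ the columns of $Y$ lie in

$$\operatorname{range}(T_{zw}^{\mathsf T}U)+\operatorname{range}(T_{yw}^{\mathsf T}).$$

This is a fixed subspace of dimension at most $d$. Let $V$ be an orthonormal basis of it, and consider the event

$$\big\|V^{\mathsf T}\big(G_iMG_{i+1}\cdots MG_{i'}-M^{i'-i}\big)V\big\|\le\zeta\,\|M\|^{i'-i}\qquad\text{for all }1\le i\le i'\le k, \tag{B.3}$$

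with the convention $0^0=1$. This event does not involve $K$.

Apply Lemma B.1 to each of the at most $d^2$ entries, after normalizing $M$ if it is nonzero. Markov's inequality and a union bound show that (B.3) fails with probability at most

$$\frac{2k^3d^2}{m\zeta^2}\Big(1+\frac{D+1}{m}\Big)^{k-1}=\frac{X}{4m}\Big(1+\frac{D+1}{m}\Big)^{k-1}.$$

If $m\ge D+1$, this is at most $2^{k-1}X/(4m)$. Otherwise it is at most $X(4D)^{k-1}/(4m^k)$. By the choice of $m$, both are at most $1/4$.

Assume (B.3), and fix any $K$. Before symmetrization, $\hat\mu_j(K)$ equals

$$Y^{\mathsf T}G_1(M+YY^{\mathsf T})G_2\cdots(M+YY^{\mathsf T})G_jY .$$

Expanding gives $2^{j-1}$ terms. Each is a product of factors $Y^{\mathsf T}G_iM\cdots MG_{i'}Y$ whose intervals $[i,i']$ partition $\{1,\dots,j\}$. Replacing every $G_i$ by $I$ gives the same expansion of $\mu_j(K)$.

We have $Y=VV^{\mathsf T}Y$, $\|Y\|\le\|T_K\|$ and $\|M\|\le\|T_K\|^2$. So each exact factor has norm at most $\|T_K\|^{2(i'-i+1)}$, and by (B.3) its error is at most $\zeta$ times this bound. Each term therefore has error at most

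$$\big((1+\zeta)^j-1\big)\|T_K\|^{2j}\le2^j\zeta\|T_K\|^{2j}.$$

Summing over the terms gives (B.2), since symmetrization does not increase the error. $\square$

**Proof of Statement 1.** Consider a pass $l$ in which (B.2) holds. Fix $K$ and any $\gamma\ge\|T_K\|/2$. Then

$$\|\hat\mu_j(K)-\mu_j(K)\|/\gamma^{2j}\le16^k\zeta\qquad\text{for }j\le k.$$

By induction, the absolute values of the coefficients of $p_j$ sum to at most $5^j$. So block $(i,j)$ of $\hat\Psi-\Psi$ has norm at most $2\cdot5^{i+j}16^k\zeta$, and

$$\|\hat\Psi(K,\gamma)-\Psi(K,\gamma)\|\le2\cdot16^k\zeta\sum_{j=0}^k25^j\le3\cdot400^k\zeta=\frac{\eta^2}{16}. \tag{B.4}$$

For every $\gamma\ge\|T_K\|$, Lemma 3.4(i) and (B.4) give $\hat\Psi(K,\gamma)\succeq-\frac{\eta^2}{16}I$. Hence $\hat J_l(K)\le\|T_K\|$. Together with (4), this is the upper bound in (6) for $\hat J_l$.

For the lower bound, let $\gamma=(\cos\theta_k-\eta)\|T_K\|$, which is at least $\|T_K\|/2$. Suppose that both $\hat J_l(K)<\gamma$ and $\phi<\gamma$. The first inequality gives $\hat\Psi(K,\gamma)\succeq-\frac{\eta^2}{16}I$. By (B.4), $\Psi(K,\gamma)\succeq-\frac{\eta^2}{8}I$. Lemma 3.4(ii) with $\kappa=\eta/2$ then gives

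$$(\cos\theta_k-\eta/2)\|T_K\|\le\gamma,$$

which contradicts the definition of $\gamma$.

Thus $\hat J_l$ satisfies (6) for all $K$. By Hoeffding's inequality, (B.2) holds in more than half of the passes with probability at least $1-e^{-L/8}\ge1-\beta$. For each $K$, the values of $\hat J(K)$ that satisfy (6) form an interval. On this event, the median therefore satisfies (6) for all $K$.

**Proof of Statement 2.** Assume (6). Then $\hat J(K)\le\|T_K\|\le J(K)$ for all $K$, so $\hat J(\hat K)\le J^*+\eta$. We also have $\phi\le J^*$ and $1\le J^*\le\Gamma$. The lower bound in (6) gives

$$\|T_{\hat K}\|\le\frac{(1+\eta)J^*}{\cos\theta_k-\eta}\le2\Gamma .$$

Hence $\|T_{\hat K}\|^2/N\le\eta$. By Lemma 3.2, $\hat K$ is stabilizing. Using $\alpha_k\le\sqrt2$, the same lemma gives

$$J(\hat K)\le\frac{1+\eta}{(1-\sqrt2\,\eta)\sqrt{1-\eta}}\;\alpha_kJ^*.$$

The fraction has a power series in $\eta$ with nonnegative coefficients, so it is convex on $[0,1/10]$. It equals $1$ at $\eta=0$ and is less than $1.4$ at $\eta=1/10$. It is therefore at most $1+4\eta$. $\square$

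### B.5 Proof of Theorem 4.2

Since $\alpha\cos\theta_k<1$, we can choose $\xi\in(0,1/2]$ with

$$2-6\xi>\alpha\,(2\cos\theta_k+3\xi). \tag{B.5}$$

Use the plant (A.1) with $\rho=1-\xi^2$ and $\Lambda=c_0\xi^{-3}$, and put $\Gamma_0=4\Lambda^2$. Suppose $\|g\|\le2$. Then the instance satisfies Assumption 2.1, by Lemma A.1(ii).

*No gain is good for both signs.* Let $K$ be stabilizing. A direct calculation gives

$$q_K(1)+1=\frac{2(1-K)}{1+\rho K},\qquad q_K(-1)-1=-\frac{2\xi^2K}{1-\rho K}.$$

If $K\ge1-\xi$, then $|1-K|\le\xi$, because $K<1/\rho\le1+\xi$. Thus $|q_K(1)+1|\le2\xi$.

If $K<1-\xi$, then $|K|/(1-\rho K)\le1/\xi$. Indeed, for $K\ge0$ the denominator exceeds $\xi$, and for $K<0$ the ratio is at most $1/\rho\le1/\xi$. Thus $|q_K(-1)-1|\le2\xi$.

Define $\hat\sigma(K)=1$ if $K\ge1-\xi$, and $\hat\sigma(K)=-1$ otherwise. If $\hat\sigma(K)\ne\sigma$, the two cases give some $\lambda\in\{1,-1\}$ with $|\sigma q_K(\lambda)-1|\le2\xi$. By Lemma A.1, (A.2) and (B.5),

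$$J(K)\ge\Lambda^2(2-6\xi)>\alpha J(K_\sigma)\ge\alpha J^*.$$

So $J(\hat K)\le\alpha J^*$ implies $\hat\sigma(\hat K)=\sigma$. A successful algorithm therefore guesses $\sigma$ with probability at least $\frac23\cdot\frac{44}{45}>0.65$. By Lemma A.2, it needs at least $\frac\xi{20}\nu^{1-1/(k+1)}$ samples.

*General dimensions.* Take $\nu=\lfloor(n_x-n_y-3)/(2k+1)\rfloor$. Pad the plant with states driven only by their own disturbances. Let the $n_y-1$ extra outputs read distinct padding states, and give the extra inputs zero columns in $B$.

The main block and the closed-loop eigenvalues then depend only on $K_{11}$. So Lemma A.1(i) holds with $K_{11}$ in place of $K$. Part (ii) holds for the gains whose other entries are zero, and Lemma A.2 is unchanged. Since $\nu\ge n_x/(4k+2)$ for large $n_x$, the theorem follows. $\square$

### B.6 Proof of Theorem 4.3

Use (A.1) with $\rho=0$, padded as above. Then $y$ does not depend on $u$. Every gain is stabilizing, the transfer matrix from $w$ to $z$ is affine in $K$, and $q_K\equiv1-2K$. So $J$ is convex. When $\|g\|\le2$, its Lipschitz constant is at most an absolute constant times $\Lambda^2$.

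We first show that $\|F(-1/2)\|>2\cos\theta_k$. Take $t_j=\sin((2j+1)\theta_k)$ for $0\le j\le k$. Then

$$t_{j-1}+t_j=2\cos\theta_k\sin(2j\theta_k),\qquad \sum_{j=0}^kt_j^2=\sum_{j=1}^k\sin^2(2j\theta_k)=\frac{k+1}2.$$

So the last $k$ entries of $F(-1/2)t$ already have norm $2\cos\theta_k\|t\|$. The first entry is $t_0/2\ne0$, because $t_k=t_0$. This proves the strict inequality.

Choose $\xi$ small, and then $\Lambda\ge c_0\xi^{-3}$ large, so that

$$\Lambda^2\big(\|F(-1/2)\|-2\cos\theta_k-4\xi\big)>\epsilon/4 .$$

Put $\Gamma=4\Lambda^2$ and suppose $\|g\|\le2$. At $K'_\sigma=K_\sigma-\sigma/4$ we have $\sigma q_{K'_\sigma}=-1/2$. Lemma A.1 gives $J(K'_\sigma)-J(K_\sigma)>\epsilon/4$.

If $\sigma=1$, convexity shows that every subgradient on $(-\infty,3/4]$ is less than $-\epsilon$. Since $\delta\le1/4$, every $(\delta,\epsilon)$-stationary gain exceeds $1/2$.

If $\sigma=-1$, every subgradient on $[1/4,\infty)$ exceeds $\epsilon$. Every $(\delta,\epsilon)$-stationary gain is then below $1/2$.

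A stationary gain thus reveals $\sigma$, and Lemma A.2 applies as in Section B.5. $\square$

### B.7 Proof of Proposition 4.4

Let $\nu=\lfloor n_x/2\rfloor$ and $\tau=100\alpha^4$. Take $Q=I$, $R=I$, $B=0$, $K^0=0$, any fixed $C$, and

$$A=\begin{bmatrix}0&0\\ A_0&0\end{bmatrix},\qquad A_0=\Sigma^{1/2}G/\sqrt\nu,$$

with one padding state if $n_x$ is odd. Here $G$ is a $\nu\times\nu$ standard Gaussian matrix. Either $\Sigma=I$, or $\Sigma=I+\tau hh^{\mathsf T}$ with $h$ uniform on $\{\pm\nu^{-1/2}\}^\nu$. In both cases,

$$\|A_0\|\le J(0)=J^*\le1+\|A_0\|.$$

With probability $1-o(1)$, we have $\|G\|\le3\sqrt\nu$ and $\|G^{\mathsf T}h\|\ge\sqrt\nu/2$. Then $J(0)\le4$ in the first case, and $5\alpha^2\le J(0)\le1+3\sqrt{1+\tau}$ in the second. For $\Gamma\ge1+3\sqrt{1+\tau}$, a successful estimator therefore distinguishes the two cases with probability at least $2/3-o(1)$.

By Gram–Schmidt and Gaussian rotation invariance, $S$ adaptive products with $A_0$ can be simulated from $S$ independent $\mathcal N(0,\Sigma)$ vectors. Their matrix is distributed as $Z$ in the first case and as $Z+\sqrt\tau\,hg^{\mathsf T}$ in the second. Here $Z$ is a $\nu\times S$ standard Gaussian matrix and $g\sim\mathcal N(0,I_S)$.

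Suppose $S\le\nu/(10^4\tau^2)$. Condition $g$ on the event $\|g\|^2\le100S$, which changes the second law by at most $0.01$ in total variation. Let $(h',g')$ be an independent copy of the conditioned pair. The $\chi^2$-divergence of the conditioned law from the first satisfies

$$1+\chi^2=\mathbb E\,e^{\tau\langle h,h'\rangle\langle g,g'\rangle}\le\mathbb E\,e^{\tau^2\langle g,g'\rangle^2/(2\nu)}\le\frac1{0.99}\Big(1-\frac{100S\tau^2}{\nu}\Big)^{-1/2}\le0.99^{-3/2}.$$

The first inequality is the sub-Gaussian bound for a sum of independent signs. The second removes the conditioning on $g'$ and evaluates the Gaussian integral.

The two original laws are therefore within total variation distance $0.01+\frac12\sqrt{\chi^2}<0.1$. No test succeeds with probability above $0.55$, which is a contradiction for large $n_x$. Hence $S>\nu/(10^4\tau^2)$. $\square$
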